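# When a For Loop Suffices for Hyper-arc Consistency: A Linear–Quadratic Dichotomy for Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** During a search the constraints of a problem stay fixed while its domains change. One may therefore try to replace the worklist of a propagation algorithm by a *schedule*: a single sequence of projection functions, computed from the constraints, that achieves hyper-arc consistency from all admissible initial domains. We show that for each finite constraint language on a finite set, and each intersection-closed family of initial domains containing that set, the worst-case length of a shortest schedule for $m$ constraints is either $O(m)$ or $\Theta(m^2)$. The linear case is characterized by a set-valued form of absorption. This criterion is decidable, in polynomial time when all subsets are admissible.

The dichotomy fails when the projections are rounded to intervals, so that two projections on the same variable need not commute. We give a language on three values and a family of initial domains for which the length is $O(m)$ before the rounding and $m^{3/2-o(1)}$ after it.

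## 1. Introduction

### 1.1 Motivation

Apt [2000] derived two kinds of constraint propagation algorithms from a common framework. Those of the first kind, such as `HYPER-ARC` and `AC-3`, are **while** loops that select the next function by observing which domains have changed. Those of the second kind, such as the `DAC` algorithm of Dechter and Pearl [1988], are **for** loops that apply the functions in an order fixed in advance. Apt's Simple Iteration Lemma justifies the second kind by semi-commutativity. In his applications, however, it yields only the directional notions of consistency.

We ask here for which constraint languages *full* hyper-arc consistency can be achieved by a short **for** loop. The loop may repeat functions and may depend on the constraints in any way, but it may not depend on the initial domains. It can then be compiled once and run at every node of a search tree.

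For a fixed language and $m$ constraints, the **while** loop applies $O(m)$ functions and the round-robin **for** loop applies $O(m^2)$. We prove that one of these two bounds always describes the best **for** loop. Either watching the domains saves at most a constant factor in the worst case, or round robin is optimal up to a constant factor. We also determine which languages fall on which side.

The closest earlier work concerns fixed evaluation orders on graphs. Kennedy [1975] introduced them for data flow analysis. Markowsky and Tarjan [1976] proved a quadratic lower bound for them on graphs of bounded degree, and our Lemma 6.1 is a counting version of that result. Eppstein [2023] and Frisk et al. [2026] proved lower bounds for relaxation sequences, for shortest paths and over semirings respectively. Berkholz and Verbitsky [2013] studied the number of propagation steps that arc consistency needs on a given instance. To our knowledge, constraint languages have not been classified by the length of their schedules.

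On the algebraic side we adapt the notion of absorption of Barto and Kozik [2012]. The idea of Lemma 3.3 comes from the description of absorption by essential relations (see Barto and Kazda [2016]). The pumping in Lemma 5.3 is in the spirit of Zhuk [2014] and Barto and Bulín [2017].

### 1.2 Example

Take the values $0,1,2$ and constraints of the form $|x-y|\le 1$. Consider two of them,
$$|x-z|\le 1,\qquad |z-y|\le 1,$$
where $x$ and $y$ have the domain $\{0,2\}$. If $z$ also has the domain $\{0,2\}$, then removing a value from the domain of $x$ leads to its removal from the domain of $y$. If $z$ has the domain $\{0,1,2\}$, nothing is passed on.

So the initial domain of $z$ operates a switch. Put such a switch on each edge of a graph. The initial domains can then force the propagation to follow any chosen path, and a **for** loop must provide for all these paths at once. On suitable graphs this takes quadratically many steps.

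Suppose now that the initial domains must be intervals. This particular switch is then unavailable. Our results show that no other can be built, and that every network of these constraints then has a **for** loop of linear length.

### 1.3 Plan of the Paper

In Section 2 we define schedules and state the dichotomy. In Section 3 we relate absorption to the size of explanations in trees. Small explanations yield linear schedules (Section 4). Large explanations yield switches (Section 5), and switches yield the lower bound (Section 6). In Section 7 we make the criterion explicit when all initial domains are allowed. In Section 8 we treat rounded projections, and in Section 9 we summarize the results.

## 2. Schedules

We fix the following data:

- a set $A$ of $d\ge1$ values;
- a finite set $\Gamma$ of relations on $A$, of arities between $1$ and $r$;
- a family $\mathcal F$ of subsets of $A$ that contains $A$ and is closed under intersection.

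Constants in asymptotic bounds may depend on these data.

A *network* consists of finitely many variables and a finite list of constraints $R(x_1,\dots,x_n)$ with $R\in\Gamma$. A *state* $X$ assigns to each variable $v$ a domain $X_v\subseteq A$. States are compared by componentwise inclusion. An *input* is a state with all domains in $\mathcal F$. A *solution* is an assignment $h$ that satisfies all constraints. It lies *within* $X$ if $h(v)\in X_v$ for all $v$.

For a constraint $C=R(x_1,\dots,x_n)$, the *projection* $\pi_{C,i}$ replaces $X_{x_i}$ by
$$\{s_i \mid s\in R\cap(X_{x_1}\times\dots\times X_{x_n})\}.$$
These are the functions of Apt [2000, Section 5]. They are monotonic and only remove values. We allow repeated variables in a constraint, but none occur in our lower bounds.

A state is *stable*, or hyper-arc consistent, if all projections fix it. We write $X^*$ for the largest stable state contained in $X$. It is reached by applying projections as long as one of them changes the state.

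A *word* $w$ is a finite sequence of projections, and $Xw$ is the result of applying them to $X$ from left to right. By monotonicity, if $u$ is a subsequence of $w$, then $X^*\subseteq Xw\subseteq Xu$.

**Definition 2.1.** A *schedule* for a network is a word $w$ such that $Xw=X^*$ for every input $X$. We denote by $L(m)$ the least number such that each network with at most $m$ constraints has a schedule of at most that length. □

There are at most $rm$ projections, and at most $drm$ values can be removed. So round robin gives $L(m)\le dr^2m^2$.

Given tuples $s^1,\dots,s^k$ of an $n$-ary relation, we call $c_j=(s^1_j,\dots,s^k_j)$, for $j\in[1..n]$, their *columns*.

**Definition 2.2.** An *absorbing multi-operation* of arity $k\ge2$ is a function $\mu$ from $A^k$ to the subsets of $A$ such that:

- **M1** $a\in\mu(a,\dots,a)$ for all $a\in A$;
- **M2** $\mu(c)\subseteq F$ whenever $F\in\mathcal F$ and at least $k-1$ entries of $c$ lie in $F$;
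- **M3** if $c_1,\dots,c_n$ are the columns of $k$ tuples of some $R\in\Gamma$, then each element of each $\mu(c_j)$ is the $j$-th entry of a tuple in $R\cap(\mu(c_1)\times\dots\times\mu(c_n))$. □

When all values of $\mu$ are singletons, this says that $\mu$ is an idempotent polymorphism of $\Gamma$ with respect to which all members of $\mathcal F$ are absorbing. For example, if $A$ is a chain, $\mathcal F$ consists of the intervals, and $\Gamma$ is preserved by the median, then the median qualifies. This covers the constraints of Section 1.2.

**Theorem 2.3 (Dichotomy).**

*(i) If $(\Gamma,\mathcal F)$ has an absorbing multi-operation, then $L(m)=O(m)$, and a schedule of linear length can be constructed in linear time.*

*(ii) Otherwise $L(m)=\Theta(m^2)$.*

*(iii) It is decidable, given $A$, $\Gamma$ and $\mathcal F$, which case holds.*

The proof is completed in Section 6. For binary relations $f,g$ on $A$ we write $fg$ for their composition, with $f$ first, and $f^T$ for the transpose. For $P\subseteq A$ we write $Pf$ for the image of $P$ under $f$.

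## 3. Trees and Explanations

A network is a *tree* if its incidence graph, with one edge for each position of each constraint, is a tree. A single variable counts as a tree.

Suppose that one variable of a tree $T$ is chosen as the root. The variable of a constraint nearest to the root is its *top*, and its other variables are *children* of the top. We write $T_y$ for the subtree rooted at a variable $y$. We write $\mathrm{val}(T,Y)$ for the set of values taken by the root in the solutions within $Y$.

A *homomorphism* $\varphi:T\to N$ maps variables to variables so that each constraint of $T$ becomes a constraint of $N$. The next lemma is a form of the known connection between arc consistency and trees (see Feder and Vardi [1998]).

**Lemma 3.1 (Tree).** *Let $v$ be a variable of a network $N$.*

*(i) If $Z$ is stable and $\varphi:T\to N$ maps the root to $v$, then $Z_v\subseteq\mathrm{val}(T,Z\circ\varphi)$.*

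*(ii) For each state $X$ there are such $T$ and $\varphi$ with $X^*_v=\mathrm{val}(T,X\circ\varphi)$.*

*Proof.* (i) By stability, a value at the root can be extended downwards one constraint at a time.

(ii) We show by induction on $w$ that every domain of $Xw$ has the stated form. For the empty word take a single variable. When $\pi_{C,i}$ is applied, take disjoint trees for the positions of $C$, join their roots by a copy of $C$, and keep the $i$-th root. □

For a set $U$ of variables, let $Y|U$ be the state that agrees with $Y$ on $U$ and equals $A$ elsewhere.

**Definition 3.2.** Let $Y$ be an input of a rooted tree $T$ and let $a\notin\mathrm{val}(T,Y)$. An *explanation* is a set $U$ of variables such that $a\notin\mathrm{val}(T,Y|U)$. We call $(\Gamma,\mathcal F)$ *$k$-explainable* if all such $T,Y,a$ have an explanation with at most $k$ elements. □

Suppose that $U$ is an explanation that is minimal under inclusion. Then for each $u\in U$ there is a solution $h_u$ that gives the root the value $a$ and violates $Y|U$ only at $u$. We call $h_u$ a *witness*.

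**Lemma 3.3 (Absorption).**

*(i) If there is an absorbing multi-operation of arity $k$, then $(\Gamma,\mathcal F)$ is $(k-1)$-explainable.*

*(ii) If $(\Gamma,\mathcal F)$ is $k$-explainable, where $k\geq1$, then there is an absorbing multi-operation of arity $dk+1$.*

*Proof.* Let $N_K$ be the network with the set of variables $A^K$ and with a constraint $R(c_1,\dots,c_n)$ whenever $c_1,\dots,c_n$ are the columns of $K$ tuples of $R$. Let $X_c$ be the intersection of all $F\in\mathcal F$ that contain at least $K-1$ entries of $c$. For arity $K$, conditions **M2** and **M3** say that $\mu$ is a stable state of $N_K$ contained in the input $X$.

(i) Suppose that a minimal explanation $U$ for $T,Y,a$ has distinct elements $u_1,\dots,u_k$. Then $\varphi=(h_{u_1},\dots,h_{u_k})$ is a homomorphism from $T$ to $N_k$ that maps the root to $(a,\dots,a)$. At each variable at most one of these witnesses violates $Y|U$, so $\mu\circ\varphi\subseteq Y|U$ by **M2**. Now **M1** and the Tree Lemma 3.1(i) give $a\in\mathrm{val}(T,Y|U)$, a contradiction.

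(ii) Put $K=dk+1$ and $\mu=X^*$. Only **M1** needs a proof. If it fails for $a$, the Tree Lemma 3.1(ii) gives $\varphi:T\to N_K$ that maps the root to $(a,\dots,a)$ and satisfies $a\notin\mathrm{val}(T,X\circ\varphi)$. Take an explanation $U$ with $|U|\le k$.

If an entry of a tuple $c$ lies outside $X_c$, then it lies outside a set that contains all other entries. Its value therefore occurs only once in $c$, so $c$ has at most $d$ such entries. Hence some index $i$ satisfies $\varphi(y)_i\in X_{\varphi(y)}$ for all $y\in U$. The $i$-th coordinate of $\varphi$ is then a solution within $(X\circ\varphi)|U$ with root value $a$, a contradiction. □

## 4. A Linear Schedule

We need an observation familiar from the gossip problem (see Harary and Schwenk [1974]).

**Note 4.1 (Sweep).** *Each finite digraph has a sequence of arcs, using every arc at most twice, that contains as a subsequence a walk from $u$ to $v$ whenever $v$ is reachable from $u$. It can be found in linear time.*

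*Proof.* Treat the strongly connected components in topological order, and choose a root in each. List the arcs of a spanning in-tree from the leaves to the root, then those of a spanning out-tree from the root to the leaves, and then the arcs that leave the component. □

Fix a network $N$ with $m$ constraints and put $B=(A,\dots,A)^*$. For a constraint $C=R(x_1,\dots,x_n)$ and positions $i\ne j$, let
$$\rho_{C,i,j}=\{(s_i,s_j)\mid s\in R\cap(B_{x_1}\times\dots\times B_{x_n})\}.$$
Form a digraph whose vertices are the pairs $(v,S)$ of a variable and a subset of $A$. For all $C,i,j,S$ it has an arc from $(x_i,S)$ to $(x_j,S\rho_{C,i,j})$, labelled $\pi_{C,j}$. We define three words:

- $w_0$ leads from $(A,\dots,A)$ to $B$ and removes a value at each step;
- $w_1$ lists every projection once;
- $w_2$ lists the labels of the sequence given by the Sweep Note 4.1.

Their lengths are at most $drm$, $rm$ and $2^{d+1}r^2m$. All three can be computed in linear time, the first by the usual worklist algorithm. By following the arcs of a walk we obtain the following property.

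> (∗) If $Z\subseteq B$, $Z_u\subseteq S$, and $(v,S')$ is reachable from $(u,S)$, then $(Zw_2)_v\subseteq S'$.

LINEAR SCHEDULE ALGORITHM (`LS`)

> apply $w_0$;
> **for** $j:=1$ **to** $k$ **do** apply $w_1$; apply $w_2$ **od**

**Theorem 4.2 (`LS` Algorithm).** *If $(\Gamma,\mathcal F)$ is $k$-explainable, then $w_0(w_1w_2)^k$ is a schedule for $N$.*

*Proof.* Let $X$ be an input and put $Z^j=Xw_0(w_1w_2)^j$. Then $Z^0\subseteq X\cap B$. Suppose that $a\notin X^*_v$. We must show that $a\notin Z^k_v$.

Take $T$ and $\varphi$ from the Tree Lemma 3.1(ii), and an explanation $U$ with $|U|\le k$. Put $Y=(X\circ\varphi)|U$. For a variable $y$ of $T$, let $M(y)=\mathrm{val}(T_y,Y)$ and let $\nu(y)$ be the number of elements of $U$ in $T_y$. We prove by induction on $\nu(y)$ that
$$Z^{\nu(y)}_{\varphi(y)}\subseteq M(y).$$
At the root this gives the claim.

If $\nu(y)=0$, then $B_{\varphi(y)}\subseteq M(y)$ by the Tree Lemma 3.1(i), which suffices.

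Let $\nu(y)=j>0$, and let $y_0$ be the deepest variable of $T_y$ with $\nu(y_0)=j$. By the induction hypothesis, $Z^{j-1}_{\varphi(y')}\subseteq M(y')$ for all children $y'$ of $y_0$. Also $Z^{j-1}_{\varphi(y_0)}\subseteq Y_{y_0}$. Hence in the state $Z^{j-1}w_1$ the domain of $\varphi(y_0)$ is contained in $M(y_0)$.

Let $y_0,y_1,\dots,y_l=y$ be the variables on the path up to $y$. Let $\rho$ be the relation associated with the image under $\varphi$ of the step from $y_i$ to $y_{i+1}$. We claim that
$$M(y_i)\rho\subseteq M(y_{i+1}).$$
Indeed, a pair of $\rho$ comes from a tuple whose entries all lie in their $B$-domains. By the Tree Lemma 3.1(i), this tuple extends to the part of $T_{y_{i+1}}$ outside $T_{y_i}$. That part contains no element of $U$, so the extension respects $Y$. If the value at $y_i$ lies in $M(y_i)$, the tuple extends to $T_{y_i}$ as well.

Consequently some $(\varphi(y),S')$ with $S'\subseteq M(y)$ is reachable from $(\varphi(y_0),M(y_0))$. Property (∗) completes the induction. □

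## 5. From Large Explanations to Switches

A *gadget* is a tree with two distinct *terminal* variables, the entry and the exit, and with two inputs $\mathit{On}\subseteq\mathit{Off}$. It defines a pair $(f,g)$ of binary relations with $f\subseteq g$. They consist of the values of the entry and the exit in the solutions within $\mathit{On}$ and within $\mathit{Off}$, respectively. We call $(f,g)$ a *gadget pair*. A set is *definable* if it equals $\mathrm{val}(T,Y)$ for some rooted tree $T$ and input $Y$.

When we glue trees at a variable, we intersect its domains, which keeps them in $\mathcal F$. This gives the following closure properties.

- Gadget pairs are closed under componentwise composition, transposition, and restriction to $E\times E$ for a definable set $E$.
- If $(f,g)$ is a gadget pair, then so is $(g,g)$.
- Definable sets include $A$. They are closed under intersection and under images by either component of a gadget pair.

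We call $p$ a *loop* of $f$ if $(p,p)\in f$.

**Definition 5.1.** A *switch* consists of a gadget pair $(f,g)$, a definable set $P$ with $Pf\subseteq P$, and loops $p\in P$ and $q\notin P$ of $f$ such that $(p,q)\in g$. It is *two-way* if in addition $(q,p')\in g$ for some loop $p'\in P$ of $f$. □

**Note 5.2 (Loop).** *Each gadget pair has a power $(f,g)$ with $ff=f$ and $gg=g$. For such a pair $fgf\subseteq g$, and for each $(a,b)\in f$ there is a loop $c$ of $f$ with $(a,c),(c,b)\in f$.*

*Proof.* Every element of a finite semigroup has an idempotent power, and then $fgf\subseteq ggg=g$. Since $f=f^{d+2}$, there is an $f$-walk from $a$ to $b$ with $d+1$ inner elements. Two of them coincide, and $f$ is transitive. □

Put $k_0=(2dr)^{3^d}$.

**Lemma 5.3 (Switch).** *If $(\Gamma,\mathcal F)$ is not $k_0$-explainable, then it has a switch.*

*Proof.* Take $T,Y,a$ with a minimal explanation $U$ such that $|U|>k_0$. We may assume that $Y=Y|U$. Define $\nu$ as in the preceding proof.

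First we find a long path. Among the branches that start with a constraint with top $y$, at most $d$ contain an element of $U$ below $y$. Otherwise there would be $u,u'\in U$ in different branches with $h_u(y)=h_{u'}(y)$. Using $h_{u'}$ on the branch of $u$ and $h_u$ elsewhere would then give a solution within $Y$ with root value $a$.

It follows that each $y$ with $\nu(y)\ge2$ has a child $y'$ with
$$\nu(y')\ge\frac{\nu(y)-1}{dr}\ge\frac{\nu(y)}{2dr}.$$
Descend in this way from the root until $\nu=1$. Along the resulting path $\nu$ takes more than $3^d$ distinct values.

For $y$ on this path let $P(y)=\mathrm{val}(T_y,Y)$. Next delete everything below $y$, and consider the solutions of the remaining tree that have root value $a$ and respect $Y$ except possibly at $y$. Let $Q(y)$ be the set of their values at $y$. The sets $P(y)$ and $Q(y)$ are disjoint, and there are $3^d$ pairs of disjoint subsets of $A$. So the path has variables $y$ above $y'$, with $\nu(y)>\nu(y')$, that yield the same pair $(P,Q)$.

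Form a gadget from $T_y$ by deleting everything below $y'$. Its entry is $y'$ and its exit is $y$. Let $\mathit{On}$ equal $Y$, except that $y'$ has the domain $A$. Let $\mathit{Off}$ equal $A$ everywhere. Its pair $(f,g)$ satisfies
$$Pf=P,\qquad Qf^T=Q,\qquad Pg\cap Q\ne\emptyset.$$
The two equalities follow from the definitions of $P$ and $Q$. The last property is shown by the witness of any $u\in U$ that lies in $T_y$ but not in $T_{y'}$.

All three properties pass to powers, since $Pg^n\supseteq Pf^{n-1}g=Pg$. So we may assume that $(f,g)$ is as in the Loop Note 5.2. Choose $(b,c)\in g$ with $b\in P$ and $c\in Q$. From $Pf=P$ we get a loop $p\in P$ with $(p,b)\in f$. From $Qf^T=Q$ we get a loop $q\in Q$ with $(c,q)\in f$. Then $q\notin P$ and $(p,q)\in fgf\subseteq g$. As $P$ is definable, this is a switch. □

A switch that is off may still pass information from its exit to its entry. In a network with cycles this would create shortcuts. The next lemma removes the difficulty.

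**Lemma 5.4 (Two-way Switch).** *If there is a switch, then there is a two-way switch.*

*Proof.* Take a switch $(f,g),P,p,q$. Its properties pass to powers, so assume that $(f,g)$ is as in the Loop Note 5.2. Put
$$E=Pfgf\cap Af^T,\qquad e=g^T\cap(E\times E).$$
The set $E$ is definable and contains $p$ and $q$. So $(e,e)$ is a gadget pair, and $e$ contains $(p,p)$, $(q,q)$ and $(q,p)$.

*Case 1.* $Pe\subseteq P$.

Then $Pfe\subseteq P$, both $p$ and $q$ are loops of $fe$, and $ge$ contains $(p,q)$ and $(q,p)$. So $(fe,ge)$ yields a two-way switch with $p'=p$.

*Case 2.* There are $b\in P\cap E$ and $c\in E-P$ with $(c,b)\in g$.

Since $b\in Af^T$, there is a loop $p'$ of $f$ with $(b,p')\in f$, and thus $p'\in P$. Since $c\in Pfgf$, we can apply the Loop Note to both $f$-steps that lead to $c$. This gives loops $p_1\in P$ and $q_1$ of $f$ with $(p_1,q_1)\in fgf$ and $(q_1,c)\in f$.

We have $q_1\notin P$, because $c\notin P$. Both $(p_1,q_1)$ and $(q_1,p')$ lie in $fgf\subseteq g$. So $(f,g),P,p_1,q_1,p'$ is a two-way switch. □

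## 6. A Quadratic Lower Bound

We identify a path with its sequence of vertices.

**Lemma 6.1 (Hamiltonian Paths).** *There is an integer $D$ with the following property. For each $n\ge1$ there are a loop-free digraph with $t=Dn^2$ vertices and at most $Dt$ arcs, and a nonempty set $H$ of its Hamiltonian paths, such that every sequence of at most $t\lfloor n^2/192\rfloor$ vertices contains at most $2^{-t}|H|$ members of $H$ as subsequences.*

*Proof.* See the Appendix. □

**Theorem 6.2 (Lower Bound).** *If $(\Gamma,\mathcal F)$ has a switch, then $L(m)=\Omega(m^2)$.*

*Proof.* By Lemma 5.4 there is a two-way switch $(f,g),P,p,q,p'$. Take the digraph of Lemma 6.1. For each of its vertices $v$, add a new source $v^\circ$ and an arc from $v^\circ$ to $v$. Regard all vertices as variables. Put a copy of the gadget on each arc, with the entry at the tail and the exit at the head. Attach to each source, at the root, a copy of a tree that defines $P$. The resulting network has $\Theta(t)$ constraints.

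For a path $\gamma=v_1\dots v_t$ in $H$, put $v_0=v_1^\circ$ and let $W_i$ be the gadget on the arc from $v_{i-1}$ to $v_i$. Define an input $X$ as follows. The gadgets $W_1,\dots,W_t$ receive $\mathit{On}$, all other gadgets receive $\mathit{Off}$, and the attached trees receive the input that defines $P$. At shared variables the domains are intersected. By the Tree Lemma 3.1(i),
$$X^*_{v_t}\subseteq Pf^t\subseteq P,\qquad\text{so}\qquad q\notin X^*_{v_t}.$$

We now show that $q$ can be removed only by following $\gamma$. For $i\in[1..t+1]$ define a state $Z^i$. The vertices $v_i,\dots,v_t$ have the domain $\{p,p',q\}$. All other vertices, including the sources, have the domain $\{p,p'\}$. Call a solution of a gadget or of an attached tree *admissible* if it respects the input given to that copy and these domains of the vertices. Each remaining variable receives the set of its values in the admissible solutions of its copy. Then
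$$X\supseteq Z^1\supseteq Z^2\supseteq\dots\supseteq Z^{t+1}.$$
At the vertices, the first inclusion holds because $p,p',q$ are loops of $f$ and $p,p'\in P$.

Suppose that every value at every vertex of a copy occurs in an admissible solution of that copy. Then all projections of the copy fix $Z^i$. This condition holds for the attached trees, since $p,p'\in P$. In a gadget, the values $p$ and $p'$ occur in admissible solutions because they are loops. So does $q$ when it is present at both terminals. If $q$ is present at one terminal only and the gadget is off, we use $(p,q)\in g$ or $(q,p')\in g$. The only remaining gadget is $W_i$, for $i\le t$.

Thus $Z^i$ is fixed by all projections outside $W_i$, and $Z^{t+1}$ is stable. By monotonicity, a state that contains $Z^i$ still contains it after a projection outside $W_i$. After a projection of $W_i$ it contains $Z^{i+1}$. Since $q\in Z^i_{v_t}$ for $i\le t$, any word $w$ with $Xw=X^*$ must contain projections of $W_1,\dots,W_t$ in this order.

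Replace each projection of a gadget in $w$ by the head of its arc, and delete the other projections. The resulting sequence contains $\gamma$. If $w$ is a schedule, this holds for all $\gamma\in H$, so $w$ has length more than $t\lfloor n^2/192\rfloor=\Omega(t^2)$. Since $n$ is arbitrary and $L$ is nondecreasing, the claim follows. □

The inputs used here are satisfiable, as every vertex can take the value $p$. Moreover, a word of length at most $t\lfloor n^2/192\rfloor$ is correct for at most a fraction $2^{-t}$ of them. So neither stopping at an empty domain nor choosing the word at random avoids the bound.

*Proof of the Dichotomy Theorem 2.3.* Part (i) follows from the Absorption Lemma 3.3(i) and Theorem 4.2.

Suppose that there is no absorbing multi-operation of arity $dk_0+1$. By Lemmas 3.3(ii) and 5.3 there is a switch. So $L(m)=\Theta(m^2)$ by Theorem 6.2 and the round-robin bound. This proves (ii).

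In view of (i), it also shows that if an absorbing multi-operation exists, then one of arity $dk_0+1$ exists. A finite search therefore proves (iii). □

The proof shows in addition that the quadratic case holds exactly when there is a switch.

## 7. Arbitrary Initial Domains

In this section $\mathcal F$ consists of all subsets of $A$. Define a digraph $\Delta$ on $A^3$ as follows. For $R\in\Gamma$, positions $i\ne j$ and tuples $s,s',s''\in R$, it has the arc
$$(s_i,s'_i,s''_i)\longrightarrow(s_j,s'_j,s''_j),$$
provided that no $u\in R$ satisfies $u_i=s_i$, $u_j=s'_j$ and $u_l\in\{s_l,s'_l\}$ for all $l$. Related triples of walks occur in Weber and Seidl [1991] and in Egri et al. [2014].

**Theorem 7.1 (Triple).** *Suppose that all initial domains are allowed. Then $L(m)=\Theta(m^2)$ iff for some $p\ne q$ the digraph $\Delta$ has a walk from $(p,q,p)$ to $(p,q,q)$. This can be tested in time polynomial in $d$ and the size of the tables of $\Gamma$.*

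*Proof.* Given such a walk, form a gadget by chaining one constraint for each arc. Let $\mathit{On}$ give the position $l$ of this constraint the domain $\{s_l,s'_l\}$, and let $\mathit{Off}$ equal $A$ everywhere. The three coordinates of the walk show that $p$ and $q$ are loops of $f$ and that $(p,q)\in g$. Within $\mathit{On}$, the value $s_i$ forces $s_j$ in each constraint, so $\{p\}f\subseteq\{p\}$. This is a switch with $P=\{p\}$.

Conversely, take a switch. It has solutions $h,h'$ within $\mathit{On}$ with terminal values $(p,p)$ and $(q,q)$, and a solution $h''$ with terminal values $(p,q)$. At each constraint on the path from the entry to the exit they give tuples $s,s',s''$.

Suppose that the proviso fails at one of these constraints because of a tuple $u$. Deleting the constraint leaves one subtree for each position. On each subtree use $h$ or $h'$ in agreement with $u$, taking $h$ on the side of the entry and $h'$ on the side of the exit. This gives $(p,q)\in f$, which contradicts $Pf\subseteq P$. So the triples form the required walk. □

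On two values we recover familiar classes: the bijunctive languages and the two classes of implicative hitting set languages.

**Corollary 7.2 (Boolean Languages).** *Let $A=\{0,1\}$ and allow all initial domains. Then $L(m)=O(m)$ iff all relations of $\Gamma$ are conjunctions of clauses from one and the same of the following classes:*

*(a) clauses with at most two literals;*

*(b) positive clauses, implications $x\to y$, and negative unit clauses;*

*(c) negative clauses, implications, and positive unit clauses.*

*Proof.* In case (a) the majority operation is absorbing. In case (b) take the operation of arity $\max(3,r+1)$ that returns $1$ iff at least two arguments are $1$. It preserves positive clauses of width at most $r$ by the pigeonhole principle, and it plainly preserves the other clauses and satisfies **M1** and **M2**. Case (c) is dual.

Conversely, suppose that there is no switch. Each relation is the conjunction of its prime implicates. Let $\ell_1\vee\dots\vee\ell_n$, with $n\ge2$, be a prime implicate of $R\in\Gamma$. For each $i$, some tuple of $R$ makes $\ell_i$ true and all the other literals false.

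Form a gadget from a single constraint $R$, with the variables of $\ell_1$ and $\ell_2$ as the entry and the exit. Let $\mathit{On}$ force $\ell_3,\dots,\ell_n$ to be false, and let $\mathit{Off}$ equal $A$ everywhere. Then $f$ contains both assignments that make exactly one of $\ell_1,\ell_2$ true. It omits the assignment that makes both false, but $g$ contains that assignment if $n\ge3$.

If $n\ge3$, $\ell_1$ is negative and $\ell_2$ is positive, this is a switch with $P=\{1\}$. So every prime implicate with at least three literals is positive or negative. If there is none, (a) holds.

Suppose that there is a positive one, with the gadget pair $(f,g)$. If some prime implicate had two negative literals, giving the gadget pair $(f',g')$, then $(f'f,g'g)$ would be a switch with $P=\{1\}$. So (b) holds. A negative one leads in the same way to (c). □

## 8. Schedules without Commutativity

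Two projections on the same variable commute [Apt 2000, Lemma 6.2(ii)]. This is the intuition behind the word $w_0$ of the `LS` algorithm. A branch that does not depend on the input just intersects a domain with a fixed set, and it can do so in advance.

Apt's framework also admits interval domains. There each projection is *rounded*, that is, the new domain is replaced by the least interval containing it. Rounded projections on the same variable need not commute. Let $L_{\mathrm{int}}(m)$ be defined like $L(m)$, but for the rounded projections and their common fixpoints.

Take $A=\{0,1,2\}$ and $\mathcal F=\{A,\{1,2\}\}$, and let $\Gamma$ consist of
$$\mathrm{LINK}=A^2-\{(1,0),(2,0),(1,2)\},\qquad \mathrm{TRIG}=A^2-\{(2,0)\},\qquad \mathrm{END}=\{0,2\}.$$

**Theorem 8.1 (Intermediate Growth).** *For this pair $(\Gamma,\mathcal F)$ we have $L(m)=O(m)$, whereas $L_{\mathrm{int}}(m)=O(m^{3/2})$ and $L_{\mathrm{int}}(m)=\Omega(m^{3/2}/\sqrt{\log m})$.*

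*Proof. Exact projections.* Let $\mu(a,b)$ always contain $2$, contain $1$ iff $1\in\{a,b\}$, and contain $0$ iff $a=b=0$. Conditions **M1** and **M2** are clear, and so is **M3** for END.

In the two binary relations each value is supported by the value $2$ in the other position, with three exceptions.

- The value $1$ in the first position of LINK. Then one of the two tuples is $(1,1)$, so $1\in\mu(c_2)$.
- The value $0$ in the second position of LINK. Then both tuples are $(0,0)$, so $0\in\mu(c_1)$.
- The value $0$ in the second position of TRIG. Then $c_1\in\{0,1\}^2$, so $\mu(c_1)$ contains $0$ or $1$.

So **M3** holds and $L(m)=O(m)$.

*Rounded projections.* Each relation contains the tuple of twos, so every domain that arises has the form $[l..2]$. Call $l$ the *level* of the variable, and call the variable *active* if $l\ge1$. The projections that can change a state act as follows.

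- *Ask*, for $\mathrm{LINK}(x,y)$: if $x$ is active, make $y$ active.
- *Answer*, for $\mathrm{LINK}(x,y)$: if $x$ is active and $y$ has level 2, raise $x$ to level 2.
- $\mathrm{END}(x)$: if $x$ is active, raise it to level 2.
- $\mathrm{TRIG}(x,y)$: if $x$ has level 2, make $y$ active.

In particular, an ask that writes $y$ does not commute with $\mathrm{END}(y)$.

*The upper bound.* Let $O$ be the set of variables from which a directed path of LINK constraints, possibly empty, leads to an END constraint. Let $G$ be the digraph with an arc from $x$ to $y$ for each $\mathrm{LINK}(x,y)$, and for each $\mathrm{TRIG}(x,y)$ with $x\in O$.

Fix a spanning forest of LINK constraints on $O$, directed towards roots that carry END. Let the word $w$ ask from the leaves to the roots, apply END at the roots, answer from the roots to the leaves, and then apply every projection once. It has length $O(m)$. It raises the active variables of $O$ to level 2 and activates all $G$-successors of active variables.

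Consider the state in which the active variables are those reachable in $G$ from the initially active ones, and in which exactly those of them that lie in $O$ have level 2. It is a common fixpoint, and iterating $w$ reaches it. So it is the state that a schedule must compute.

Let $n\le2m$ be the number of variables that occur in constraints, and put $b=\lceil\sqrt n\,\rceil$. Choose a maximal family of disjoint paths of $G$ with $b$ vertices each. It has at most $b$ members.

For a member $\gamma=v_1\dots v_b$, let $Z^j$ be the fixpoint reached when just $v_j,\dots,v_b$ are initially active. In $Z^{b+1}$ all levels are 0. Let $u_j$ be a word that leads from $Z^{j+1}$, with $v_j$ made active, to $Z^j$, and that raises a level at each step. Then $u_\gamma=u_b\dots u_1$ has length at most $2n$. If $v_j,\dots,v_b$ are active, then by monotonicity its prefix $u_b\dots u_j$ activates everything reachable from $v_j$.

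Now apply $w^{2b}$, then all the words $u_\gamma$, and then $w$. Consider a simple path of $G$ from an initially active variable to a variable $y$. If it has fewer than $b$ vertices, $w^{2b}$ activates $y$. Otherwise, by maximality, one of its first $b$ vertices is a vertex $v_j$ of some chosen $\gamma$. Then $w^{2b}$ activates $v_j,\dots,v_b$, and $u_\gamma$ activates $y$. The final $w$ supplies the levels 2. So this is a schedule, and its length is $O(m^{3/2})$.

*The lower bound.* For a large integer $c$ put $a=\lceil c\log_2c\rceil$ and $\lambda=\lfloor c^2/18\rfloor$. A sequence of length $\lambda$ over $[1..c]$ contains a uniformly random permutation as a subsequence with probability at most
$$\binom{\lambda}{c}\Big/c!\;\le\;\frac{\lambda^c}{(c!)^2}\;\le\;\Big(\frac{9\lambda}{c^2}\Big)^c\;\le\;2^{-c}.$$
Since $c^\lambda2^{-ac}<1$, there are permutations $\sigma_1,\dots,\sigma_a$ with no common supersequence of length $\lambda$.

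Build $c$ disjoint chains, each consisting of $a$ consecutive LINK constraints with END at the last variable. Add variables $x_{s,i}$ for $s\in[1..a]$ and $i\in[1..c]$. Add a LINK constraint from $x_{s,i}$ to the first variable of chain $\sigma_s(i)$, and for $i<c$ add $\mathrm{TRIG}(x_{s,i},x_{s,i+1})$. There are $m=\Theta(c^2\log c)$ constraints.

Suppose that only $x_{s,1}$ is initially active. Chain $\sigma_s(i)$ stays inactive until $x_{s,i}$ is active. After that, at least $a$ projections of this chain are needed before $x_{s,i}$ reaches level 2. Only then can $x_{s,i+1}$ become active. So a schedule contains $c$ successive disjoint segments, of which the $i$-th has at least $a$ projections of chain $\sigma_s(i)$.

For each chain, mark every $a$-th occurrence of its projections in the schedule. Each of these segments contains a mark of its chain. Hence the marks, read as numbers of chains, form a common supersequence of $\sigma_1,\dots,\sigma_a$. The schedule therefore has length more than $a\lambda=\Omega(m^{3/2}/\sqrt{\log m})$. Since $c$ is arbitrary and $L_{\mathrm{int}}$ is nondecreasing, the bound holds for all large $m$. □

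## 9. Conclusions

We determined, for finite languages on finite sets, when hyper-arc consistency can be achieved by a **for** loop of linear length, and showed that otherwise the worst case is quadratic. The bounds count applications of projections, and their constants depend on the language. The table collects some instances.

| Constraints | Initial domains | Projections | Worst-case length | Justification |
|---|---|---|---|---|
| clauses with two literals | all | exact | $O(m)$ | Corollary 7.2 |
| $x\wedge z\to y$ | all | exact | $\Theta(m^2)$ | Corollary 7.2 |
| preserved by the median | intervals | exact | $O(m)$ | Theorem 2.3 |
| those of Section 1.2 | all | exact | $\Theta(m^2)$ | Theorem 7.1 |
| LINK, TRIG, END | $A$ and $\{1,2\}$ | exact | $O(m)$ | Theorem 8.1 |
| LINK, TRIG, END | $A$ and $\{1,2\}$ | rounded | $m^{3/2-o(1)}$ | Theorem 8.1 |

We do not know which other exponents occur for rounded projections, nor whether intermediate growth is possible when all intervals are admissible initial domains. We also leave open the corresponding classification for path consistency.

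## APPENDIX

*Proof of the Hamiltonian Paths Lemma 6.1.* We use two published results.

1. For each $n$ there is an 8-regular multigraph on $n^2$ vertices whose adjacency eigenvalues, apart from a single eigenvalue 8, have absolute value at most $5\sqrt2<8$. See Gabber and Galil [1981] and Hoory et al. [2006, Theorem 8.2].
2. A strongly connected directed multigraph on $N$ vertices with all in-degrees and out-degrees equal to $D$ has at least $((D-1)!)^N$ Euler tours. This follows from the formula of van Aardenne-Ehrenfest and de Bruijn [1951].

Put $N=n^2$ and $\eta=1/192$. A fixed power of the adjacency matrix in (1) is a symmetric nonnegative integer matrix $M$, with constant row sum $D$, such that
$$\|M-(D/N)J\|\le\eta D.$$
Here $J$ is the all-ones matrix, the norm is the spectral norm, and $D$ does not depend on $n$.

Let $K$ be the directed multigraph with $M_{uv}$ arcs from $u$ to $v$. It is strongly connected and has $t=DN$ arcs. The required digraph has the arcs of $K$ as its vertices. It has an arc from $\alpha$ to $\beta\ne\alpha$ whenever $\beta$ starts where $\alpha$ ends. Let $H$ consist of the Euler tours of $K$, written as sequences of arcs. Since $(D-1)!\ge(D/3)^D/D\ge(D/6)^D$, result (2) gives
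$$|H|\ge(D/6)^t.$$

Take a sequence of at most $t\lfloor\eta N\rfloor$ arcs of $K$ and cut it into $t$ blocks of length at most $\eta N$. Let $M_j$ be the adjacency matrix of the set of arcs that occur in block $j$. These arcs have at most $\eta N$ tails and at most $\eta N$ heads. So $M_j$ is bounded entrywise by the restriction of $M$ to that many rows and columns, and
$$\|M_j\|\le (D/N)\,\eta N+\eta D=2\eta D.$$

A walk of $t$ arcs that occurs as a subsequence takes $t_j$ consecutive arcs from block $j$, where $t_1+\dots+t_t=t$. There are at most $4^t$ choices of these numbers. For each choice the number of walks is at most
$$\mathbf 1^TM_1^{t_1}\cdots M_t^{t_t}\mathbf 1\le N(2\eta D)^t.$$
Hence the fraction of $H$ contained in the sequence is at most $N(48\eta)^t=N4^{-t}\le2^{-t}$. □
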